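\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sT}{{\sf T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\soft}{\mathsf{soft}}
\newcommand{\logit}{\mathsf{logit}}
\newcommand{\proj}{\mathsf{proj}}
\newcommand{\dist}{\mathsf{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Convergence Proof for\\ Prototype-Based Price Learning}
\author{Claude}
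\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural network can be made to output only feasible electricity prices by letting it mix a collection of feasible prototypes. Shang et al.~(2026) proved that gradient training of this architecture approaches the stationary points of a context-free clustering problem. We give a self-contained proof of their theorem in about a page, under weaker hypotheses. The proof tracks the distance from the iterates to a fixed comparison point, and reduces the dynamics to the scalar inequality $e_{t+1}\le(1+L\eta_t)e_t$. It never has to show that a gradient tends to zero, and it does not compute the Jacobian of the softmax.
\end{abstract}

\section{Introduction}

On a grid with a large share of solar and wind power, the best hours for consuming electricity change with the weather. An operator who steers demand through prices therefore needs a rule that turns each day's forecast into a price schedule. In the model of \citet{mehrabi}, this schedule must lie in a convex set $\cP$ determined by the operator's measure of risk. \citet{shang} meet the constraint by writing the price as a convex combination of prototypes in $\cP$, with weights supplied by a softmax network.

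Their main theoretical result, Theorem~E.1, concerns the training of this architecture. It says that the learned weights and prototypes approach the stationary points of the clustering problem in which each sample chooses its weights freely. The difficulty is that the step sizes $\eta_t$ vanish. A descent estimate then shows only that the gradient residuals are small along \emph{some} subsequence, whereas the theorem concerns \emph{every} limit point.

The purpose of this paper is to give a proof in which that difficulty does not arise. It has two steps.

\begin{enumerate}
\item We show that every limit point $\hat\beta$ of the parameters minimizes $F(\beta)+\frac L2\|\beta-\hat\beta\|^2$ over a box, where $F$ is the training loss and $L$ bounds its Hessian. A point $\beta$ that did better would attract the iterates, and their squared distance to $\beta$ would eventually have to become negative.

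\item We lift each feasible segment of the clustering problem to a smooth curve of network parameters through $\hat\beta$. The quadratic term has no first-order effect along this curve, so stationarity follows for the weights and the prototypes at once.
\end{enumerate}

Section~\ref{sec:setting} describes the architecture and its training. Section~\ref{sec:convergence} states and proves the theorem, and Section~\ref{sec:discussion} comments on its hypotheses. The two other theorems of \citet{shang}, a gradient formula and an approximation property, are independent of the convergence result. For completeness, Appendices~\ref{app:grad} and~\ref{app:approx} prove each in a few lines.

\subsection{Related work}

The closest work is the proof in \citet[Appendix~E]{shang}, which is the only earlier proof of the theorem known to us. It first shows that two squared gradient residuals, weighted by $\eta_t$, are summable. It then bounds the growth of each residual over one step, using an auxiliary projected point to compare different step sizes, and applies a tail-sum argument to conclude that both residuals vanish. Finally, it differentiates the softmax and passes to the limit separately in the weights and in the prototypes. None of these steps is needed below.

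A second line of work studies gradient methods with vanishing step sizes in general \citep{bertsekas,li}. The usual argument there shows that a stationarity measure has lower limit zero, and then rules out repeated excursions of that measure between two positive levels. Stationarity of limit points is thus a familiar conclusion, and our contribution is a shorter route to it. For a constant step size $\gamma<1/L$ and any closed constraint set, \citet[Theorem~2]{pauwels} obtains an estimate of the same form as our Lemma~\ref{lem:limit}. Its coefficient is $1/\gamma$, and its proof passes to the limit in the update map, which gives no information when the steps vanish.

Our ingredients are classical, and we prove what we use. Inequality~\eqref{eq:one-step} is the standard three-point inequality for a projected gradient step \citep[Chapter~10]{beck}. \citet[Section~2.1]{lan} apply it to nonconvex objectives, comparing with the current iterate and with a global minimizer. Playing the distance to an arbitrary point against $\sum_t\eta_t=\infty$ is a device from convex subgradient methods \citep{polyak,correa}. Measuring progress by the objective plus a squared distance underlies the Moreau envelope analysis of \citet{davis}. Our second step is an instance of the principle that submersions preserve stationary points; see \citet{levin}.

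\section{Learning with feasible prototypes}\label{sec:setting}

We use the setting and notation of \citet[Appendix~E]{shang}. Matrices and tuples of matrices carry the Frobenius norm $\|\cdot\|$ and its inner product, written with a dot. Let $\cP\subset\reals^d$ be compact and convex. The data are contexts $x_i\in\reals^p$ and responses $y_i\in\cP$, which form the rows of $X\in\reals^{n\times p}$ and $Y\in\reals^{n\times d}$.

\medskip
\noindent\textbf{Clustering problem.}
Let $\cS=\Delta_{K-1}^n$ be the set of $n\times K$ matrices whose rows are probability vectors, and let $\cZ=\cP^K$ be the set of $d\times K$ matrices with columns in $\cP$. For $\tau>0$, the context-free problem is to minimize
\[
\ell_n(S,Z)=\frac1{2n}\big\|SZ^\sT-Y\big\|^2+\frac\tau n\sum_{i,r}S_{ir}\log S_{ir}
\]
over $\cS\times\cZ$. This function is smooth wherever all entries of $S$ are positive. The stationary set $\cC_n$ consists of those $(\hat S,\hat Z)\in\cS\times\cZ$ at which the gradient exists and
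\begin{equation}\label{eq:stationary}
\nabla_S\ell_n(\hat S,\hat Z)\cdot(S-\hat S)+\nabla_Z\ell_n(\hat S,\hat Z)\cdot(Z-\hat Z)\ge0,
\qquad\forall\,(S,Z)\in\cS\times\cZ.
\end{equation}

\noindent\textbf{Network.}
The maps
\[
\soft(u)=\frac{(e^{u_1},\ldots,e^{u_{K-1}},1)}{1+\sum_{r<K}e^{u_r}},
\qquad
\logit(s)=\Big(\log\frac{s_1}{s_K},\ldots,\log\frac{s_{K-1}}{s_K}\Big)
\]
are mutually inverse smooth bijections between $\reals^{K-1}$ and the probability vectors with positive entries. We apply them to matrices row by row, and we apply the activation $\sigma:\reals\to\reals$ entry by entry. The parameters are $\beta=(U,\theta,Z)$, with $U\in\reals^{p\times N}$ and $\theta\in\reals^{N\times(K-1)}$. At context $x$ the network outputs $Z\,\soft(\theta^\sT\sigma(U^\sT x))$, and its training loss is
\[
F(\beta)=\ell_n\big(\soft(\sigma(XU)\theta),Z\big).
\]

\noindent\textbf{Learning.}
Starting with $Z_0\in\cZ$ and using step sizes $\eta_t>0$, the iterates $\beta_t=(U_t,\theta_t,Z_t)$ follow
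\begin{equation}\label{eq:iterates}
(U_{t+1},\theta_{t+1})=(U_t,\theta_t)-\eta_t\nabla_{U,\theta}F(\beta_t),
\qquad
Z_{t+1}=\proj_\cZ\big(Z_t-\eta_t\nabla_ZF(\beta_t)\big).
\end{equation}
The mixture weights at time $t$ are $S_t=\soft(\sigma(XU_t)\theta_t)$.

\section{Convergence analysis}\label{sec:convergence}

We make two standing assumptions.

\begin{assumption}\label{as:activation}
The activation $\sigma$ is of class $C^2$.
\end{assumption}

\begin{assumption}\label{as:bounded}
For some $B<\infty$, we have $\|U_t\|\le B$ and $\|\theta_t\|\le B$ for all $t\ge0$.
\end{assumption}

Since the softmax has positive entries, Assumption~\ref{as:activation} makes $F$ a $C^2$ function on the whole parameter space.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:activation} and~\ref{as:bounded} hold, and suppose that for some $c_{\min}>0$,
\begin{equation}\label{eq:rank}
\sigma(XU_t)\sigma(XU_t)^\sT\succeq c_{\min}I_n,\qquad\forall\,t\ge0.
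\end{equation}
If $\eta_t\to0$ and $\sum_t\eta_t=\infty$, then every limit point of $(S_t,Z_t)$ belongs to $\cC_n$, and
\[
\lim_{t\to\infty}\dist\big((S_t,Z_t),\cC_n\big)=0.
\]
\end{theorem}

This contains Theorem~E.1 of \citet{shang}, which assumes in addition that $\sum_t\eta_t^2<\infty$ and that $\sigma$, $\sigma'$ and $\sigma''$ are bounded. Their Corollary~E.2 follows by essentially their argument.

\begin{corollary}
If, in the setting of Theorem~\ref{thm:main}, every point of $\cC_n$ is isolated, then $(S_t,Z_t)$ converges to a point of $\cC_n$.
\end{corollary}

\begin{proof}
The limit points of $(S_t,Z_t)$ form a compact subset of $\cC_n$, hence a finite set, and the distance of the sequence to this set tends to zero. The parameters stay in a compact set, so $\|\beta_{t+1}-\beta_t\|\le\eta_t\|\nabla F(\beta_t)\|\to0$. By uniform continuity, the increments of $(S_t,Z_t)$ also tend to zero. The sequence is therefore eventually unable to jump between small neighborhoods of distinct limit points, so it has only one.
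\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The following lemma, proved in Section~\ref{subsec:lemma}, is all we need to know about the dynamics.

\begin{lemma}\label{lem:limit}
Let $F$ be a $C^2$ function on a Euclidean space, let $\cK$ be a compact convex set, and let $L>0$ bound the operator norm of $\nabla^2F$ on $\cK$. Suppose that $\beta_0\in\cK$ and
\begin{equation}\label{eq:pgd}
\beta_{t+1}=\proj_\cK\big(\beta_t-\eta_t\nabla F(\beta_t)\big),
\end{equation}
where $\eta_t>0$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Then every limit point $\hat\beta$ of $(\beta_t)$ satisfies
\begin{equation}\label{eq:limit}
F(\hat\beta)\le F(\beta)+\frac L2\|\beta-\hat\beta\|^2,\qquad\forall\,\beta\in\cK.
\end{equation}
\end{lemma}

To apply the lemma, take
\[
\cK=\{\|U\|\le B\}\times\{\|\theta\|\le B+1\}\times\cZ.
\]
Projection onto $\cK$ acts factor by factor. By Assumption~\ref{as:bounded}, the gradient steps for $U$ and $\theta$ already land in their factors, so the iterates~\eqref{eq:iterates} satisfy~\eqref{eq:pgd}.

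Let $(\hat S,\hat Z)$ be a limit point of $(S_t,Z_t)$. Along a further subsequence, $\beta_t$ converges to some $\hat\beta=(\hat U,\hat\theta,\hat Z)$ with $\|\hat\theta\|\le B$. Put $\Phi=\sigma(X\hat U)$. By continuity, $\hat S=\soft(\Phi\hat\theta)$ and $\Phi\Phi^\sT\succeq c_{\min}I_n$. In particular, $\hat S$ has positive entries, and there is a matrix $R$ with $\Phi R=I_n$.

Fix $(S,Z)\in\cS\times\cZ$. For $0\le\eps<1$, define
\[
(S_\eps,Z_\eps)=(1-\eps)(\hat S,\hat Z)+\eps(S,Z),
\qquad
\beta(\eps)=\Big(\hat U,\ \hat\theta+R\big(\logit(S_\eps)-\Phi\hat\theta\big),\ Z_\eps\Big).
\]
The entries of $S_\eps$ are positive, so $\beta(\eps)$ is a smooth curve, and $\beta(0)=\hat\beta$. Hence $\|\beta(\eps)-\hat\beta\|=O(\eps)$, and $\beta(\eps)\in\cK$ for small $\eps$. Since $\Phi R=I_n$, the network with parameters $\beta(\eps)$ has mixture weights exactly $S_\eps$. Thus~\eqref{eq:limit} gives
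\[
\ell_n(S_\eps,Z_\eps)-\ell_n(\hat S,\hat Z)=F(\beta(\eps))-F(\hat\beta)\ge-O(\eps^2).
\]
Dividing by $\eps$ and letting $\eps\downarrow0$ yields~\eqref{eq:stationary}. So every limit point of $(S_t,Z_t)$ lies in $\cC_n$. As $\cS\times\cZ$ is compact, the distance to $\cC_n$ tends to zero. \qed

\subsection{Proof of Lemma~\ref{lem:limit}}\label{subsec:lemma}

After discarding finitely many iterates, we may assume that $L\eta_t\le1$ for all $t$. Let $\beta\in\cK$ and write $g_t=\nabla F(\beta_t)$. The optimality condition for the projection is $(\beta_t-\eta_tg_t-\beta_{t+1})\cdot(\beta-\beta_{t+1})\le0$, or equivalently
\[
\|\beta_{t+1}-\beta\|^2\le\|\beta_t-\beta\|^2-\|\beta_{t+1}-\beta_t\|^2+2\eta_t\,g_t\cdot(\beta-\beta_{t+1}).
\]
Expanding both $F(\beta)$ and $F(\beta_{t+1})$ around $\beta_t$ by Taylor's theorem gives
\[
g_t\cdot(\beta-\beta_{t+1})\le F(\beta)-F(\beta_{t+1})+\frac L2\|\beta_t-\beta\|^2+\frac L2\|\beta_{t+1}-\beta_t\|^2.
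\]
Since $L\eta_t\le1$, these two bounds combine to
\begin{equation}\label{eq:one-step}
\|\beta_{t+1}-\beta\|^2-\|\beta_t-\beta\|^2\le2\eta_t\Big[F(\beta)+\frac L2\|\beta_t-\beta\|^2-F(\beta_{t+1})\Big].
\end{equation}
The choice $\beta=\beta_t$ shows that $F(\beta_t)$ is nonincreasing. Hence $F(\beta_t)\ge F(\hat\beta)$ for all $t$.

Now hold $\beta\in\cK$ fixed, and set
\[
e_t=F(\beta)+\frac L2\|\beta_t-\beta\|^2-F(\hat\beta).
\]
The left side of~\eqref{eq:one-step} equals $\frac2L(e_{t+1}-e_t)$, and the bracket is at most $e_t$. Therefore
\[
e_{t+1}\le(1+L\eta_t)\,e_t.
\]
If some $e_s$ were negative, we would get $e_t\le e_s\prod_{j=s}^{t-1}(1+L\eta_j)\to-\infty$, because $\sum_j\eta_j=\infty$. This is impossible, since $e_t\ge F(\beta)-F(\hat\beta)$. So $e_t\ge0$ for all $t$, and letting $\beta_t\to\hat\beta$ along a subsequence gives~\eqref{eq:limit}. \qed

\section{Discussion}\label{sec:discussion}

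The proof shows what each hypothesis of Theorem~\ref{thm:main} is for. The condition $\eta_t\to0$ serves only to make $L\eta_t\le1$ eventually, so the theorem also holds for a constant step size of at most $1/L$. Condition~\eqref{eq:rank} serves only to give $\sigma(X\hat U)$ full row rank at limit points. The formula for $\ell_n$ plays no role, and any loss that is $C^2$ where the weights are positive would do. Like the original theorem, ours concerns exact gradients on a fixed sample, and does not cover online pricing with noisy feedback.

The extra room in the radius $B+1$ matters, because the lifted curve must be free to move in $\theta$. In a remark preceding their theorem, \citet{shang} suggest that Assumption~\ref{as:bounded} could be enforced by projecting onto balls of radius $B$. That is a different algorithm, and the conclusion can fail for it when the projection is active.\footnote{Take $n=p=N=K=2$, $\cP=[-1,1]$, $X=I_2$, $Y=(1,-1)^\sT$, $\sigma=\sin^2$, $B=2\sqrt2$ and $0<\tau<1-\tanh1$. At $U=\frac\pi2I_2$, $\theta=(2,-2)^\sT$ and $Z=(1,-1)$, we have $\sigma(XU)=I_2$ and $\nabla_UF=0$, while $-\nabla_\theta F$ and $-\nabla_ZF$ are positive multiples of $\theta$ and $Z$. The projected iteration stays at this point. The induced pair $(S,Z)$ is not in $\cC_n$, since shifting weight from $S_{12}$ to $S_{11}$ changes $\ell_n$ at rate $\tau+\tanh1-1<0$.} It would be useful to find conditions on the data and the initialization that guarantee Assumption~\ref{as:bounded} and~\eqref{eq:rank} for the unmodified updates.

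\begin{thebibliography}{99}

\bibitem[Beck(2017)]{beck}
Beck, A. (2017). \emph{First-Order Methods in Optimization}. SIAM.

\bibitem[Bertsekas and Tsitsiklis(2000)]{bertsekas}
Bertsekas, D.~P. and Tsitsiklis, J.~N. (2000). Gradient convergence in gradient methods with errors. \emph{SIAM Journal on Optimization}, 10(3):627--642.

\bibitem[Correa and Lemar\'echal(1993)]{correa}
Correa, R. and Lemar\'echal, C. (1993). Convergence of some algorithms for convex minimization. \emph{Mathematical Programming}, 62:261--275.

\bibitem[Danskin(1966)]{danskin}
Danskin, J.~M. (1966). The theory of max-min, with applications. \emph{SIAM Journal on Applied Mathematics}, 14(4):641--664.

\bibitem[Davis and Drusvyatskiy(2019)]{davis}
Davis, D. and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 29(1):207--239.

\bibitem[Lan et~al.(2024)]{lan}
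Lan, G., Li, T., and Xu, Y. (2024). Projected gradient methods for nonconvex and stochastic smooth optimization: new complexities and auto-conditioned stepsizes. arXiv:2412.14291.

\bibitem[Levin et~al.(2022)]{levin}
Levin, E., Kileel, J., and Boumal, N. (2022). The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.

\bibitem[Li and Milzarek(2022)]{li}
Li, X. and Milzarek, A. (2022). A unified convergence theorem for stochastic optimization methods. arXiv:2206.03907.

\bibitem[Mehrabi et~al.(2024)]{mehrabi}
Mehrabi, M., Karaduman, O., and Wager, S. (2024). Optimal mechanisms for demand response: An indifference set approach. arXiv preprint.

\bibitem[Pauwels(2024)]{pauwels}
Pauwels, E. (2024). A note on stationarity in constrained optimization. arXiv:2402.09831.

\bibitem[Polyak(1967)]{polyak}
Polyak, B.~T. (1967). A general method of solving extremum problems. \emph{Soviet Mathematics Doklady}, 8:593--597.

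\bibitem[Shang et~al.(2026)]{shang}
Shang, J., Mehrabi, M., Zhou, X., Saleh, M., Bernstein, A., and Wager, S. (2026). Learning to price electricity for optimal demand response. arXiv:2610.00755.

\end{thebibliography}

\appendix

\section{The gradient formula}\label{app:grad}

Suppose that household $i\in\{1,\ldots,n\}$ answers each price $p\in\reals^d$ with a minimizer $q_i(p)$ of $p\cdot q$ over a set $\mathbf R_i\subset\reals^d$, and pays $h_i(p)=p\cdot q_i(p)$. Fix a context $x$, prototypes $Z$ and a renewable supply $q_0$. Let the weights $\pi_\theta(x)\in\Delta_{K-1}$ be differentiable in $\theta$, with transposed Jacobian $\mathsf J_\theta(x)$. Write
\[
p_\theta=Z\pi_\theta(x),\qquad
\bar q(p)=\frac1n\sum_{i=1}^nq_i(p),\qquad
V(\theta)=\frac1n\sum_{i=1}^nh_i(p_\theta)-q_0\cdot p_\theta.
\]
The next statement is Theorem~2.1 of \citet{shang}, with the supergradient interpretation from their Appendix~C made explicit. The proof is the classical envelope argument \citep{danskin}.

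\begin{theorem}
The vector $v=\mathsf J_\theta(x)Z^\sT(\bar q(p_\theta)-q_0)$ satisfies
\[
V(\theta')\le V(\theta)+v\cdot(\theta'-\theta)+o(\|\theta'-\theta\|),
\]
and $v=\nabla V(\theta)$ whenever $V$ is differentiable at $\theta$. This is the case if the sets $\mathbf R_i$ are compact and the responses to $p_\theta$ are unique.
\end{theorem}

\begin{proof}
The function $W(\theta')=(\bar q(p_\theta)-q_0)\cdot p_{\theta'}$ has $W(\theta)=V(\theta)$ and $\nabla W(\theta)=v$. Optimality of the responses at $p_{\theta'}$ and at $p_\theta$ gives, respectively, the two inequalities in
\[
0\le W(\theta')-V(\theta')=p_{\theta'}\cdot\big(\bar q(p_\theta)-\bar q(p_{\theta'})\big)\le(p_{\theta'}-p_\theta)\cdot\big(\bar q(p_\theta)-\bar q(p_{\theta'})\big).
\]
So $W-V$ is minimized at $\theta$, which proves the first two claims. If $\mathbf R_i$ is compact, every limit point of $q_i(p_{\theta'})$ as $\theta'\to\theta$ is an optimal response to $p_\theta$. Uniqueness then gives $\bar q(p_{\theta'})\to\bar q(p_\theta)$, so the right side is $o(\|\theta'-\theta\|)$.
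\end{proof}

\section{Universal approximation}\label{app:approx}

The next statement contains Theorem~6.3 of \citet{shang}, and gives uniform convergence without assuming continuity. The proof is the standard covering argument.

\begin{theorem}
Let $\cX$ be a measurable space, let $\cP\subset\reals^d$ be compact, and let $p:\cX\to\cP$ be measurable. For each $k\ge1$, there are a finite measurable partition $(A_j)$ of $\cX$ and points $z_j\in\cP$ such that $m_k=\sum_jz_jI_{A_j}$ satisfies $\sup_{x\in\cX}\|m_k(x)-p(x)\|\le1/k$.
\end{theorem}

\begin{proof}
Cover $\cP$ by finitely many open balls $D_j$ of radius $1/k$ with centers $z_j\in\cP$, and take $A_j=p^{-1}\big(D_j\setminus\bigcup_{i<j}D_i\big)$.
\end{proof}

\end{document}
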